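# How Dormant Fees Determine the Competitive Ratio of Online Facility Service Leasing

Claude

*Autonomous unpublished manuscript*

**Keywords:** Facility Location, Service Leasing, Dormant Fees, Online Algorithms, Competitive Analysis, Lower Bounds.

**Abstract:** In the *Online Non-metric Facility Service Leasing* problem (non-metric OFSL), a reserved service costs a dormant fee on each day it is not leased. We ask how the size of these fees affects the best competitive ratio. We assume that one-day leases exist and that the per-day price of every lease lies between the fee and the one-day price. Suppose there are $m$ facilities, and the one-day prices add up to at most $\rho$ times the fees. We prove that the optimal deterministic ratio is $\Theta(\log\rho+m\log\log\rho)$ for $m\le\rho^{1/3}$, however many clients, services and lease types there are. For clients served one at a time, at most $b$ per day, we determine this ratio up to a constant factor for all $m$, $\rho$ and $b$. We also give a randomized $O(\log\rho\,\log(b\rho))$-competitive algorithm, not necessarily efficient, whose ratio does not depend on $m$. Finally, when each service has at most two price lists, our deterministic algorithm needs no fees: with $L$ lease types, it improves the primal-dual ratio $O(mL)$ to the optimal $O(L+m\log L)$.

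## 1 INTRODUCTION

A health authority that reserves services at hospitals pays for them even while they stand idle. Markarian and Khallouf (2021a) modeled such contracts as the *Online Non-metric Facility Service Leasing* problem (non-metric OFSL). Clients arrive over time and must be connected to facilities where the services they need are leased. A reserved service that is not leased incurs a daily *dormant fee*.

An *online algorithm* makes these decisions without knowing future clients. It is *$r$-competitive* if its (expected) cost is at most $r$ times the optimal offline cost on every instance. Markarian and Khallouf state a randomized ratio of $O(\log(n+m\,l_{max})\log(Lm))$ for $n$ clients, $m$ facilities and $L$ lease types of length at most $l_{max}$.

Dormant fees distinguish this model from earlier leasing models, yet they do not appear in the ratio. They should matter. If idling costs nearly as much as leasing, then a wrong lease wastes little. We therefore ask: *how much easier does a dormant fee of a given size make online leasing?*

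We assume that one-day leases exist, that the per-day price of every lease lies between the fee and the one-day price, and that clients are served one at a time. We prove that the optimal deterministic competitive ratio is

$$\Theta\Big(\log\rho+m\log\log\frac{4\mu}{m}\Big)\ \text{ if } m\le\mu,\qquad \Theta(\mu)\ \text{ if } m>\mu,$$

where:

- $\rho\ge4$ bounds the sum of all one-day prices divided by the sum of all dormant fees
- $m$ bounds the number of facilities
- $b$, possibly infinite, bounds the number of clients per day
- $\mu=\min\{\rho,\sqrt{b\rho}\}$

Choosing a facility costs a factor $m$, and choosing a lease length costs a factor $\log\rho$. The usual primal-dual method multiplies two such factors. Our result shows that they almost add, and that the remaining doubly logarithmic factor is unavoidable. The same method gives the optimal ratio $\Theta(L+m\log L)$ without fees when each service has at most two price lists.

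For finite $b$, randomization gives the ratio $O(\log\rho\,\log(b\rho))$ for any number of facilities. This is optimal up to a factor $O(\log\log(b\rho))$ when $b\le2^{\rho^{1/5}}$.

Our algorithm for $m\le\mu$ runs in polynomial time. The algorithm for $m>\mu$ and the randomized algorithm solve an NP-hard problem for each client.

**Outline.** Section 2 reviews related work and Section 3 defines the problem. Sections 4, 5 and 6 set up, state and analyze the deterministic algorithms. Section 7 proves the matching lower bounds, Section 8 treats randomization, and Section 9 concludes.

## 2 RELATED WORK

Meyerson (2005) introduced online leasing through the *Parking Permit* problem, whose ratio is $\Theta(L)$ deterministically and $\Theta(\log L)$ with randomization. Coester and Turoczy (2026) determined the first ratio exactly and the second up to an additive constant. Naor et al. (2022) gave a deterministic lower bound logarithmic in the time horizon. Our Lemma 5 is their bound with fees added.

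With several facilities, randomized algorithms are known for set cover leasing (Abshoff et al., 2016) and non-metric facility leasing (Markarian and Meyer auf der Heide, 2019). Bienkowski et al. (2021) and Markarian and Fachkha (2023) gave deterministic algorithms for non-metric facility location and leasing, respectively, with the possible clients given in advance. Without that knowledge, the primal-dual method pays for every lease that could serve a client, which gives $O(mL)$; see (Markarian, 2018). Markarian and Khallouf (2021b) studied a metric model with duration-specific dormant fees. We know of no earlier ratio expressed through the size of the fees.

We borrow several tools. Connecting costs are handled by dual ascent in the style of Bar-Yehuda and Even (1981). Our algorithm saves faster for leases of which it already holds many, a discrete counterpart of the fractional updates of Meyerson and of Coester and Turoczy. Our main lower bound starts from Meyerson's random demand tree, spaced out as in (Coester and Turoczy, 2026). Section 8 uses entropic regularization and exponential clocks (Buchbinder et al., 2014), and the set cover lower bound of Levin (2026). The main new ingredients are the pools of Section 4 and the offline patching argument of Section 7.

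## 3 PROBLEM DESCRIPTION

**Definition 1.** *(non-metric OFSL) Each facility offers some of $k$ services. A* pair *$(i,s)$ consists of a facility $i$ and a service $s$ that it offers. Each pair has a dormant fee $f_{is}\ge0$ and at most $L$ lease types, each with an integer length and a positive price. A lease may start on any day. These data are known in advance.*

*Clients arrive on days $1,\dots,T$, where $T$ is unknown. Client $u$ reveals a set of services and a connecting cost $d_{ui}\ge0$ for each facility $i$. Before the next client is revealed, $u$ must be connected to a set of facilities such that each of its services is currently leased at one of them. Each connection is paid once. Each pair costs its fee on every day $t\le T$ on which it is not leased. The sum of leasing costs, connecting costs and fees is to be minimized.*

A *request* $(u,s)$ is a client together with one of its services. The *rate* of a lease is its price divided by its length. Logarithms have base 2, and $x^+=\max\{x,0\}$.

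**Assumption.** Every pair $(i,s)$ has a one-day lease, of price $p_{is}$, and all its rates lie in $[f_{is},p_{is}]$.

The upper limit is economy of scale. The lower limit says that idling is no more expensive than leasing.

Let $P_s=\sum_ip_{is}$ and $P=\sum_sP_s$. An *$(m,\rho,b)$-instance* has at most $m$ facilities, at most $b$ clients per day, and $P\le\rho\sum_{i,s}f_{is}$. The algorithm knows these three parameters. Only the total fee is constrained, so individual fees may be zero.

Fix an optimal solution, with total cost $Opt$, leasing cost $Opt_L$ and connecting cost $Opt_C$. Every pair costs at least its fee per day, whether leased or not. Hence

$$\frac{TP}{\rho}\le T\sum_{i,s}f_{is}\le Opt.\tag{1}$$

In particular, no algorithm pays more than $Opt$ in fees.

## 4 POOL FORMULATION

In this section we assume $m\le\mu$. Let

$$\beta=\min\{1,b/m\},\qquad J=\lceil\log(\beta\rho)\rceil,\qquad K=J+1-\lfloor\log m\rfloor.$$

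The quantity $\beta\rho/m=\min\{\rho/m,\,b\rho/m^2\}$ lies between $1$ and $(\mu/m)^2$. Therefore

$$1\le K\le2\log(\mu/m)+3.\tag{2}$$

The following structure is built separately for each service $s$.

**Classes.** A lease type of $(i,s)$ is *discounted* if its rate is at most $\beta p_{is}$. The discounted types of all facilities are classified by rate, regardless of length.

- Class $j$, for $1\le j\le J$, contains those with rate in $(\beta P_s2^{-j},\,\beta P_s2^{1-j}]$.
- Class $J+1$ contains the rest. Their rates are at most $P_s/\rho$.

The classes $j\le\log m$ are *small*, and the other $K$ classes are *large*. A facility with a type in a small class $j$ has $p_{is}>P_s2^{-j}$. So there are fewer than $2^j$ such facilities.

**Pools.** A *pool* $\pi$ buys leases of one class. It has a *capacity* $N_\pi$, a *speed* $v_\pi$, and a *wallet* $W_\pi$ that starts at $0$.

- A small class $j$ has one pool, with capacity and speed $2^j$.
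- A large class has pools $a=0,1,2,\dots$ with capacities $N_a=2^a\lceil m/K\rceil$. Pool $0$ has speed $N_0$. Pool $a\ge1$ has speed $(1+K/m)N_a$.

A pool is *full* while $N_\pi$ of its leases are running. The *active* pool of a class is its first pool that is not full. Only active pools receive money and buy leases. Wallets are never reset.

**Gaps.** The *gap* $\tau_{is}$ is $0$ if $(i,s)$ is currently leased. Otherwise it is the smallest of the following numbers:

- $p_{is}/m$, which stands for buying a one-day lease outside the pools
- $(c-W_\pi)^+/v_\pi$ for each discounted type of $(i,s)$, where $c$ is its price and $\pi$ is the active pool of its class

## 5 ONLINE ALGORITHMS

For $m\le\mu$, each request deposits money in all active pools of its service until some facility becomes affordable.

> **Algorithm 1** (for $m\le\mu$). When client $u$ arrives, set $r_i\leftarrow d_{ui}$ for every facility $i$. Then, for each service $s$ of $u$ in turn:
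>
> i. Compute the gaps for $s$. Let $i$ minimize $\tau_{is}+r_i$ among the facilities offering $s$, and let $y_{us}$ be the minimum.
>
> ii. For every $i'$ offering $s$, decrease $r_{i'}$ by $(y_{us}-\tau_{i's})^+$.
>
> iii. Add $v_\pi y_{us}$ to the wallet of every active pool $\pi$ of $s$.
>
> iv. If $(i,s)$ is not leased, buy the lease that attained $\tau_{is}$. If it was attained through a pool, pay from that pool's wallet.
>
> v. Connect $u$ to $i$, unless it is already connected.

By the choice of $y_{us}$, all $r_{i'}$ stay nonnegative and $r_i$ becomes $0$. Since $y_{us}\ge\tau_{is}$, the wallet in step iv holds enough money.

For $m>\mu$, a simpler rule suffices. Let $\theta=\mu/\rho$, and call a type of $(i,s)$ *cheap* if its rate is at most $\theta p_{is}$.

> **Algorithm 2** (for $m>\mu$).
>
> i. For each pair with a cheap type, let $c_{is}$ be the lowest price of such a type. From the first day $t$ with $t\theta p_{is}\ge c_{is}$, keep the pair leased by renewing this type.
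>
> ii. Serve each client at minimum cost, using running leases and new one-day leases.

## 6 COMPETITIVE ANALYSIS

We compare both the cost of Algorithm 1 and $Opt$ with $Y=\sum_{u,s}y_{us}$.

Algorithm 1 never buys a lease for a pair that is already leased. So at most $m$ leases of a service run at once, and the pool of a small class is never full. If pool $a\ge1$ of a large class is active, then pool $a-1$ is full. This gives $N_{a-1}\le m$, and so $a\le1+\log K$. Summing over the pools of any one class that are ever active, we get

$$\sum_\pi\frac{N_\pi}{v_\pi}\le\gamma:=1+\frac{m(1+\log K)}{m+K}.\tag{3}$$

**Lemma 1.** *The leasing and connecting costs of Algorithm 1 total at most $7(m+K)Y$.*

*Proof.* We first bound the total speed of the active pools of a service.

- Small classes contribute at most $2m$.
- Large classes whose pool $0$ is active contribute at most $K\lceil m/K\rceil\le m+K$.
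- An active pool $a\ge1$ has speed $2(1+K/m)N_{a-1}$, and its class has at least $N_{a-1}$ running leases. Such pools contribute at most $2(1+K/m)m=2(m+K)$.

Thus at most $(5m+3K)Y$ is deposited. A lease bought outside the pools costs $m\tau_{is}\le my_{us}$, which adds at most $mY$.

If $u$ is connected to $i$, then $r_i$ has dropped to $0$, so $d_{ui}\le\sum_sy_{us}$. Connections therefore add at most $mY$. □

The next lemma is the reason for classifying by rate. A pool of bounded capacity can only spend so fast, whatever the lengths of its leases.

**Lemma 2.** *Let $\pi$ be a pool of service $s$ whose class has rates at most $R$. Let $I$ be an interval of $\ell$ days, and let $c>0$. Consider any set of requests for $s$ in $I$ at which $\pi$ is active. Give each a number*

$$z_{us}\le\min\{y_{us},\,(c-W_\pi)^+/v_\pi\},$$

*where $W_\pi$ is taken before the deposit. Then $\sum z_{us}\le(N_\pi/v_\pi)(2c+R\ell)$.*

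*Proof.* Let $\Phi=\min\{W_\pi,c\}\in[0,c]$. Each of the given requests raises $\Phi$ by at least $v_\pi z_{us}$, and no deposit lowers it. A purchase at price $c'$ lowers it by at most $\min\{c,c'\}$.

Consider the leases that $\pi$ buys during $I$. At most $N_\pi$ of them run on the last day of $I$, and these lower $\Phi$ by at most $N_\pi c$. The others lie inside $I$, at most $N_\pi$ at a time, so their prices total at most $N_\pi R\ell$. Hence

$$v_\pi\sum z_{us}\le c+N_\pi c+N_\pi R\ell\le N_\pi(2c+R\ell).\qquad\square$$

**Lemma 3.** *$Y\le5\gamma\,Opt$.*

*Proof.* Assign each request $(u,s)$ to a lease that serves it in the optimal solution, at a facility $i^*$. Put $z_{us}=\min\{y_{us},\tau_{i^*s}\}$, using the gap from step i. Then

$$y_{us}=z_{us}+(y_{us}-\tau_{i^*s})^+.$$

The last term is subtracted from $r_{i^*}$, which starts at $d_{ui^*}$ and stays nonnegative. So $Y\le Opt_C+\sum z_{us}$. We bound $\sum z_{us}$ according to the assigned lease.

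*A lease that is not discounted, with price $c$ and length $\ell$.* Here $\beta=b/m<1$ and $c>\ell bp_{i^*s}/m$. The lease serves at most $b\ell$ requests, each with $z_{us}\le p_{i^*s}/m$. They contribute at most $c$.

*A lease of class $j\le J$, with price $c$ and length $\ell$.* All rates in its class are at most $2c/\ell$. Each of its requests has $\tau_{i^*s}\le(c-W_\pi)^+/v_\pi$ for the pool $\pi$ of class $j$ that is then active. Apply Lemma 2 to each pool, with $I$ the duration of the lease. By (3), the requests contribute at most $4\gamma c$.

*All leases of class $J+1$ for service $s$, taken together.* Apply Lemma 2 with $I=[1,T]$, $R=P_s/\rho$, and $c$ the highest price among these leases. Their requests contribute at most $\gamma(2c+TP_s/\rho)$.

Altogether $Y\le Opt_C+4\gamma\,Opt_L+\gamma TP/\rho$, and (1) finishes the proof. □

By Lemmas 1 and 3, and after adding the fees, the ratio of Algorithm 1 is at most

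$$35(m+K)\gamma+1=35(K+2m+m\log K)+1.\tag{4}$$

**Lemma 4.** *Algorithm 2 is $(3\mu+1)$-competitive.*

*Proof.* If step i starts leasing a pair, it spends at most $c_{is}+T\theta p_{is}\le2T\theta p_{is}$ on it. By (1), step i costs at most $2\mu\,Opt$.

If $b\ge\rho$, then $\theta=1$ and every pair is leased from day 1. Step ii then costs at most $Opt_C$.

Otherwise $b/\theta=\mu$. Each client could copy its optimal connections and buy one-day leases for the pairs it uses that step i has not leased. Charge each such lease to the optimal lease it replaces, of price $c$. If that lease is not cheap, it lasts fewer than $c/(\theta p_{is})$ days. If it is cheap, it is charged only on days $t<c_{is}/(\theta p_{is})\le c/(\theta p_{is})$. It is charged at most $bp_{is}$ per day, hence at most $\mu c$ in total.

So step ii costs at most $Opt_C+\mu\,Opt_L\le\mu\,Opt$. The fees add at most $Opt$. □

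Combining (2), (4) and Lemma 4 gives the upper bound.

**Theorem 1.** *On $(m,\rho,b)$-instances, there is a deterministic algorithm with ratio $O(\log\rho+m\log\log(4\mu/m))$ if $m\le\mu$, and one with ratio $O(\mu)$ if $m>\mu$. The first runs in polynomial time.*

## 7 LOWER BOUNDS

All instances in this section have one service and fees $f_{is}=p_{is}/\rho$. A client has connecting cost $0$ to its *allowed* facilities. Its other connecting costs are so large that paying one would already exceed the claimed ratio. We count only the algorithm's leasing cost.

We may assume that the algorithm is *lazy*: it buys only when it connects a client to an unleased facility, and then it buys one lease there. Indeed, we can simulate any algorithm, copy its connections, and buy a lease of the type it holds whenever ours is missing. The copy expires no earlier than the original, so no lease is copied twice.

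**One Facility.** The following bound is essentially that of Naor et al. (2022). We include a proof to account for the fees.

**Lemma 5.** *If $4^H\le\rho$, every deterministic algorithm has ratio at least $(H+1)/10$ on $(1,\rho,1)$-instances with $H+1$ lease types.*

*Proof.* Type $j\in\{0,\dots,H\}$ has price $2^j$ and length $4^j$. Let $T=4^H$. A client arrives on each day that begins with no running lease.

For each $h\le H$, cut $[1,T]$ into blocks of $4^h$ days, and let solution $h$ lease every block that contains a client. If such a block contains the first or last day of an online lease of type at least $h$, charge its price $2^h$ to that lease. Otherwise the block is covered by online leases of smaller types, and we charge them $2^{-h}$ per day.

An online lease of type $j$ is charged at most $\sum_{h\le j}2\cdot2^h+\sum_{h>j}4^j2^{-h}\le5\cdot2^j$. So some solution has leasing cost at most $5/(H+1)$ times the online cost. Its fees are at most $T/\rho\le1$, which at most doubles its cost. □

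**Many Facilities.** The adversary will force the algorithm to hold many leases at once, by forbidding every facility it has leased. The difficulty is that this may also forbid the facility used offline. We show that the damage can be repaired cheaply.

Fix integers $A,g\ge1$. Let $q=1-4^{-g}$, and let $H\ge0$ be the largest integer with $q^H\ge1/g$. Then

$$q^H\le2/g,\qquad H\le g4^g.$$

Let $\ell_0=2\lceil A/b\rceil$, with $\ell_0=2$ if $b=\infty$. Let $\ell_j=(6g)^j\ell_0$ and $T=\ell_H$. A *level-$j$* lease, for $0\le j\le H$, has length $\ell_j$. There are:

- $A$ *auxiliary* facilities, where level $j$ costs $2^j$
- $3A$ *main* facilities, where level $j$ costs $g(2q)^j$

At each facility, a one-day lease costs two thirds of the level-0 price. We assume

$$3g^2AT\le\rho.\tag{5}$$

Every rate is at least $p_{is}/T\ge f_{is}$, so the assumption of Section 3 holds. In the lazy simulation, we replace one-day leases by level-0 leases, which loses a factor of at most $3/2$. Let $C$ be the leasing cost of the resulting algorithm.

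**The Input.** We draw a random tree of time intervals. The root is $[1,T]$ and has height $H$. A node of height $j\ge1$ is cut into $6g$ slots of length $\ell_{j-1}$. It independently draws $D\in\{1,\dots,3g\}$ with $\Pr[D\ge h]=2^{1-h}$ for $1\le h\le3g$. Its children are the slots $1,3,\dots,2D-1$. Because of the empty slots, a level-$j$ lease bought in a node of height $j$ lasts to the end of that node and reaches no other node of that height.

The *weight* of a level-$j$ lease is its price divided by $2^j$. All weights are at least $1$. In each leaf, clients arrive as long as the algorithm's running leases have total weight below $A$. Each client is allowed exactly the facilities that the algorithm does not currently lease.

Every client forces one purchase, and leases that run in a leaf last to its end. So a leaf has at most $A$ clients, and these fit into its days at $b$ per day. Fewer than $A$ leases run when a client arrives, and at most $A$ run at any time.

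We use the following fact twice.

(∗) *The purchases in a leaf $x$ are determined by the leaves up to and including $x$. Given these leaves, each ancestor of $x$ has at most one further child in expectation, and the subtrees of the further children have their original distribution.*

**Lemma 6.** *$\mathbb E[C]\ge A2^{H-1}$.*

*Proof.* A subtree of height $h$ has at most $2^h$ leaves in expectation. By (∗), a level-$j$ purchase runs in at most $1+\sum_{h<j}2^h=2^j$ leaves in expectation. Its price is therefore at least its weight times this expected number.

Every leaf ends with running weight at least $A$. So $\mathbb E[C]$ is at least $A$ times the expected number of leaves, which is

$$(2-2^{1-3g})^H\ge2^H(1-H8^{-g})\ge2^{H-1}.\qquad\square$$

**Lemma 7.** *$\mathbb E[Opt]\le8\,\mathbb E[C]/(gA)$.*

*Proof.* We first choose the durations of the offline leases, and then their facilities.

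*Covers.* The *cover* of a leaf is a level-0 auxiliary lease spanning it. The cover of a node of height $j\ge1$ is a level-$j$ main lease spanning it if $D>2g$, and the union of its children's covers otherwise. The main lease costs at most $2g(2q)^{j-1}$, and $\mathbb E[\min\{D,2g\}]=2q$. By induction, a cover at height $j$ has expected price at most $(2q)^j$.

*Patches.* Let $e$ be an online level-$j$ purchase at a main facility, made in leaf $x$. Its *patch* consists of the cover of $x$ and the covers of all further children of the ancestors of $x$ at heights $1,\dots,j$. The patch spans exactly the leaves in which $e$ runs, each once. Its main leases all start after $x$. By (∗) and $2q\ge3/2$, its conditional expected price is at most

$$1+\sum_{h<j}(2q)^h\le2(2q)^j=\frac2g\cdot\text{price}(e).\tag{6}$$

*Facilities.* Now fix the tree, and with it the whole online run. We place every lease of the root's cover and of every patch, treating leases in different patches as distinct.

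- An auxiliary lease on leaf $x$ goes to an auxiliary facility allowed for all clients of $x$. One exists because fewer than $A$ leases run when the last of them arrives.
- A main lease goes to a uniformly random main facility that the algorithm does not hold just before the lease starts. There are at least $2A$ choices. These placements are independent.

*The offline solution.* Buy the root's cover, and go through the online purchases at main facilities in order. A purchase at facility $i$ in leaf $x$ is a *hit* if an offline lease already bought is placed at $i$ and spans $x$. For every hit, buy its patch.

*Feasibility.* Let $u$ be a client in leaf $x$. Among the root's cover and the patches of hits made before $u$ arrives, take the last one that spans $x$. Let $\lambda$ be its lease spanning $x$. If $\lambda$ is auxiliary, its facility is allowed for $u$.

Otherwise, suppose its facility is not allowed for $u$. Then the algorithm leased that facility after $\lambda$ started and before $u$ arrived, and this lease still runs in $x$. That purchase is a later hit whose patch spans $x$, a contradiction.

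*Hits are rare.* We show by induction that each purchase $e$ is a hit with probability at most $1/A$. The offline leases that could make $e$ a hit are one from the root's cover and one from the patch of each earlier hit still running. Fewer than $A$ earlier purchases are still running. Whether such a purchase $e'$ is a hit depends only on the placements in the root's cover and in patches before $e'$. It is thus independent of the placements in the patch of $e'$. Therefore

$$\Pr[e\text{ is a hit}]\le\Big(1+A\cdot\frac1A\Big)\frac1{2A}=\frac1A.$$

*Cost.* This bound holds for every tree, and prices do not depend on placements. Averaging over trees and using (6), we get

$$\mathbb E[Opt]\le(2q)^H+\frac{2\,\mathbb E[C]}{gA}+\frac{TP}\rho.$$

The first term is at most $2^{H+1}/g$. Since $P\le3gA$, the last is at most $1/g$ by (5). By Lemma 6, these two terms total at most $6\,\mathbb E[C]/(gA)$. □

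Hence, under (5), every deterministic algorithm has ratio at least $gA/12$ with $4A$ facilities.

**Theorem 2.** *The optimal deterministic competitive ratio on $(m,\rho,b)$-instances is $\Theta(\log\rho+m\log\log(4\mu/m))$ if $m\le\mu$, and $\Theta(\mu)$ if $m>\mu$.*

*Proof.* Theorem 1 gives the upper bounds. Let $m\le\mu$. Lemma 5 gives $\Omega(\log\rho)$, which suffices if $m<12$.

Otherwise let $A=\lfloor m/12\rfloor$. We have $A\ell_0\le2(A^2/b+A)\le4\rho A/\mu$. So (5) holds whenever

$$12g^2(6g)^H\le\mu/A.$$

This is true for $g=1$, where $H=0$. In general, the left side is at most $(6g)^{H+2}\le2^{32^g}$, because $H+2\le8^g$ and $\log(6g)\le4^g$. We may thus take $g=\max\{1,\lfloor\frac15\log\log(\mu/A)\rfloor\}$. This gives the ratio $\Omega(m\log\log(4\mu/m))$.

For $m>\mu$, use only $\lfloor\mu\rfloor$ facilities. □

For $m\le\rho^{1/3}$, the ratio is $\Theta(\log\rho+m\log\log\rho)$ for every $b$. This remains true if each day's clients are revealed together: the upper bound still applies, and the lower bound needs only one client per day.

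The same proofs apply when fees are absent but prices are alike. The *price list* of a pair is the set of its lease types with their prices.

**Corollary 1.** *Suppose that fees are zero, that each pair has at most $L$ lease types, where $L\ge2$, and that each service has at most two distinct price lists. Then the optimal deterministic ratio is $\Theta(L+m\log L)$.*

*Proof.* Each service has at most $K=2L$ distinct rates. Run Algorithm 1 with all types declared discounted and one large class per rate. Only the second case of Lemma 3 occurs, so (4) holds without fees.

Setting the fees to zero preserves Lemmas 5 to 7 and removes their conditions on $\rho$. Lemma 5 gives $\Omega(L)$, which suffices for $m<4$. The second construction has two price lists and $H+2$ types. Taking $A=\lfloor m/4\rfloor$ and $g=\max\{1,\lfloor\frac13\log L\rfloor\}$ ensures $H+2\le L$ and gives $\Omega(m\log L)$. □

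## 8 RANDOMIZED ALGORITHM

In this section $b$ is finite, the number of facilities is arbitrary, and the input is fixed before the algorithm's random choices.

**Tiles.** Let $\Gamma=\lceil\log\rho\rceil+1$. Divide the types of a pair with one-day price $p$ into $\Gamma$ *groups*. Group $a<\Gamma$ has the rates in $(p2^{-a},p2^{1-a}]$. Group $\Gamma$ has the remaining rates, which are at most $p/\rho$.

In each nonempty group, keep a type of lowest price. Cut time into consecutive intervals of its length, called *tiles*. To buy a tile during its interval, we buy a lease of that type. A kept type of price $c_0$ is *released* on the first day $t$ with $tp\ge c_0$. The kept type of group 1 costs at most $p$, so it is released on day 1.

**Lemma 8.** *There is a solution that has the optimal solution's connections, uses a tile only on days when its type is released, and pays at most $6\,Opt$ for tiles.*

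*Proof.* Consider an optimal lease of price $c$ and length $\ell$. Let the kept type of its group have price $c_0\le c$ and length $\ell'$. Fewer than $c/p$ days precede the release of this type, and group-1 tiles cover them for at most $c$.

For the other days, use the tiles of the lease's own group. If the group is not $\Gamma$, they cost at most $(\ell/\ell'+2)c_0\le4c$. For group $\Gamma$, all tiles of the pair that meet $[1,T]$ together cost at most $c_0+Tp/\rho$. The total is at most $5\,Opt_L+TP/\rho\le6\,Opt$. □

Each tile $\lambda$ has a price $c_\lambda$ and a value $x_\lambda$, initially $1/(\rho\Gamma)$. On a given day, $\lambda(i,s,a)$ denotes the current tile of group $a$ for $(i,s)$. Terms involving it are omitted if the type is missing or not yet released.

> **Algorithm 3.** Let $\Lambda=\ln(b\rho)$. For each facility $i$ and each $a\le\Gamma$, draw an independent exponential variable $\xi_{ia}$ of mean $1/\Lambda$. When client $u$ arrives:
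>
> i. Let $\bar x$ be the present values of the tiles $\lambda(i,s,a)$ for the services $s$ of $u$. Choose new values $x_\lambda\in[0,1]$ for them, and numbers $w_{ia}\in[0,1]$, that minimize
> $$\sum_\lambda c_\lambda\Big(x_\lambda\ln\frac{x_\lambda}{\bar x_\lambda}-x_\lambda\Big)+\sum_{i,a}d_{ui}w_{ia}$$
> subject to $\sum_{i,a}\min\{w_{ia},x_{\lambda(i,s,a)}\}\ge1$ for every service $s$ of $u$.
>
> ii. Whenever $\xi_{ia}\le\min\{w_{ia},x_{\lambda(i,s,a)}\}$, buy that tile and connect $u$ to $i$, unless this is already done.
>
> iii. Serve the remaining services of $u$ at minimum cost with one-day leases and further connections.

Step i does not depend on the random choices. It never lowers a value, because the objective is strictly decreasing in $x_\lambda$ below $\bar x_\lambda$ and raising $x_\lambda$ preserves feasibility.

Let $F$ be the sum of $c_\lambda x_\lambda$ over all tiles that ever occur in step i, at their final values, plus the sum of $\sum_{i,a}d_{ui}w_{ia}$ over all clients.

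**Lemma 9.** *$F=O(\log\rho)\,Opt$.*

*Proof.* A type released by day $T$ costs at most $Tp$, so its tiles meeting $[1,T]$ cost at most $2Tp$. The initial values thus contribute at most $2TP/\rho\le2\,Opt$.

Fix a client $u$. Let $x^*$ indicate the tiles of the solution in Lemma 8. For all $a$, let $w^*_{ia}$ indicate whether that solution connects $u$ to $i$. The point $(x^*,w^*)$ lies in the convex feasible region of step i. First-order optimality gives

$$\sum_\lambda c_\lambda(x^*_\lambda-x_\lambda)\ln\frac{x_\lambda}{\bar x_\lambda}+\sum_{i,a}d_{ui}(w^*_{ia}-w_{ia})\ge0.$$

Since $x\ln(x/\bar x)\ge x-\bar x$, it follows that

$$\sum_\lambda c_\lambda(x_\lambda-\bar x_\lambda)+\sum_{i,a}d_{ui}w_{ia}\le\sum_\lambda c_\lambda x^*_\lambda\ln\frac{x_\lambda}{\bar x_\lambda}+\sum_{i,a}d_{ui}w^*_{ia}.$$

Sum over all clients. Both tile sums telescope, and the right side totals at most $6\ln(\rho\Gamma)\,Opt+\Gamma\,Opt_C$. □

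**Theorem 3.** *Algorithm 3 is $O(\log\rho\,\log(b\rho))$-competitive on $(m,\rho,b)$-instances, for every $m$. If $\rho$ is sufficiently large, $m\ge\sqrt\rho$ and $b\le2^{\rho^{1/5}}$, then every randomized algorithm has ratio $\Omega(\log\rho\,\log(b\rho)/\log\log(b\rho))$.*

*Proof.* We have $\Pr[\xi_{ia}\le x]\le\Lambda x$. So step ii buys a tile with probability at most $\Lambda$ times its final value, and it connects $u$ to $i$ with probability at most $\Lambda\sum_aw_{ia}$. Its expected cost is at most $\Lambda F$.

By independence and the constraint in step i, a request reaches step iii with probability at most $e^{-\Lambda}=1/(b\rho)$. Step iii could copy the client's optimal connections and pay at most $P_s$ for each remaining service $s$. There are at most $bT$ clients, so its expected cost is at most $Opt_C+TP/\rho\le2\,Opt$. Lemma 9 and (1) now give the upper bound.

For the lower bound we use Theorem 1.1 of Levin (2026). It states that, for sufficiently large $n'$ and $(\log n')^2\le m'\le2^{n'}$, every randomized algorithm for unweighted online set cover with $m'$ sets and $n'$ arriving elements has ratio

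$$\Omega\Big(\frac{\log m'\log n'}{\log\log m'+\log\log n'}\Big).$$

Take $m'=T=\lfloor\sqrt\rho\rfloor$ and $n'=bT$, which satisfy these conditions. Sets become facilities offering one service, with a one-day lease of price $1$, a $T$-day lease of price $2$, and fee $1/\rho$. Elements become clients, $b$ per day. A client has connecting cost $0$ to the sets that contain it and $1$ to the others.

An OFSL algorithm yields an online cover of size at most its cost: take every set it leases, and one covering set for each paid connection. The fees total at most $1$, so $Opt$ is at most three times the optimal cover size. The bound follows. □

## 9 DISCUSSION & FUTURE WORK

Dormant fees remove the number of clients, the number of services and the lease durations from the competitive ratio. Even very small fees suffice: in the range $\log\rho\le m\le\rho^{1/3}$, the deterministic ratio is $\Theta(m\log\log\rho)$. With one client per day and arbitrarily many facilities, it is $\Theta(\sqrt\rho)$, while randomization achieves $O(\log^2\rho)$.

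Theorem 3 leaves a factor $\log\log(b\rho)$, inherited from the set cover bound it uses. We have also not determined how the randomized ratio depends on $m$ when there are few facilities. Two further directions are metric connecting costs, which our many-facility lower bounds do not respect, and the duration-specific fees of Markarian and Khallouf (2021b).
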